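# Optimal Last-Iterate Rates for Primal-Dual Subgradient Methods: From Strict Concavity to GAN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang and Ge (2018) identified GAN training in function space with a primal-dual subgradient method. They stated that the method converges for some step sizes if the objective is strictly concave, the saddle points form a compact set, and the subgradients are bounded. We prove a convergence rate for the last iterate of the same method. If $\omega$ is a modulus of strict concavity at the solution, the mean squared primal error after $T$ steps is $O(\omega(T^{-1/2}))$. The last multiplier is equally close to an $O(T^{-1/2})$-optimal multiplier. The bound is dimension-free, allows noisy subgradients, and requires no smoothness, rank condition or curvature in the dual variable. The step sizes do not depend on $\omega$, yet for every $\omega$ no algorithm has a better worst-case rate under noise. We also remove the compactness and boundedness hypotheses from the convergence theorem, and we extend its GAN corollary to minibatches and general sample spaces.

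## 1 Introduction

A generative adversarial network (GAN) fits a generated distribution $p_g$ to a data distribution $p_d$ through a game against a discriminator $D$ (Goodfellow et al., 2014):
$$\min_{p_g}\max_D\ \mathsf E_{p_d}\log D+\mathsf E_{p_g}\log(1-D).$$
Chen et al. (2018) read this payoff as the Lagrangian of a convex program, with $p_g$ as the multiplier. Training in function space then becomes the method of Arrow, Hurwicz and Uzawa (1958). Their Theorem 1 asserts convergence of this method, and their Theorem 2 deduces $p_g\to p_d$ on a finite sample space. Neither gives a rate.

The difficulty is that a Lagrangian is curved in only one variable. The usual measure of progress, the inner product of the update direction with the displacement from a saddle point, can vanish far from every saddle point. For GANs it vanishes at $D\equiv1/2$ for every $p_g$. The proof in Chen et al. (2018) treats this quantity as bounded away from zero outside neighborhoods of the saddle set, so it needs an additional argument even for convergence.

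Several kinds of guarantee are known. Convergence without rates, under stability hypotheses on the saddle set, goes back to Gol'shtein (1972) and Maistrovskii (1977). Continuous-time dynamics with one-sided strict concavity are treated by Feijer and Paganini (2010), Goebel (2017) and Holding and Lestas (2017). Averaged iterates have a gap of order $T^{-1/2}$ (Nedić and Ozdaglar, 2009; Nemirovski et al., 2009). The last iterate converges linearly on smooth problems with one strongly convex block and a full-rank bilinear coupling (Du and Hu, 2019).

Last-iterate rates for broader classes have been obtained by changing the method. Boob and Khalafi (2024) use augmentation and extrapolation. They reach $O(1/T)$ for strongly convex objectives when the constraints are evaluated exactly. Zheng, Li and So (2026) add a perturbation to extragradient and optimistic methods, and reach a gap of $O(T^{-1/4})$ on smooth stochastic problems. We know of no earlier last-iterate rate for the unmodified method on general nonsmooth problems that are strictly concave in one variable.

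In this paper we keep the original updates, including their common primal and dual step size. Our contributions are the following.

- We bound the last-iterate error for general step sizes and every modulus of strict concavity, with exact or noisy subgradients (Theorem 1).
- We deduce convergence to a saddle point without assuming a compact saddle set or bounded subgradients (Theorem 2).
- We show that the rate is minimax optimal under noise, up to an absolute constant, for every modulus (Theorem 3).
- For GANs, we obtain $L^1$ convergence on general sample spaces. On finite spaces we obtain almost sure convergence and a rate for minibatch training (Theorem 4).

The proof uses the suffix-averaging idea of Shamir and Zhang (2013) for minimization. Linearly decaying steps and error quantities like (4) below come from the same line of work (Zamani and Glineur, 2023; Liu and Zhou, 2024). The new ingredient is a comparison of the two players' regrets over a triangle of pairs of times.

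## 2 Primal-Dual Subgradient Methods under Strict Concavity

### 2.1 Problem and algorithms

Let $X\subseteq\mathbb R^k$ and $\Lambda\subseteq\mathbb R^\ell$ be closed and convex. Let $L:X\times\Lambda\to\mathbb R$ be continuous, concave in $x$ and convex in $\lambda$. We assume that a saddle point $z^*=(x^*,\lambda^*)$ exists:
$$L(x,\lambda^*)\le L^*:=L(x^*,\lambda^*)\le L(x^*,\lambda)\qquad(x\in X,\ \lambda\in\Lambda).$$
The *Lagrangian case* is
$$L(x,\lambda)=f_0(x)+\langle\lambda,F(x)\rangle,\qquad F=(f_1,\dots,f_\ell),\qquad\Lambda=\mathbb R^\ell_+,$$
with concave $f_i:\mathbb R^k\to\mathbb R$. It corresponds to maximizing $f_0$ over $X$ subject to $F\ge0$. In this case subgradients in $x$ are taken on all of $\mathbb R^k$, and the subgradient in $\lambda$ is $F(x)$.

Write $z_t=(x_t,\lambda_t)$, fix $z_1\in X\times\Lambda$, and put $R=\|z_1-z^*\|$. The *primal-dual-driven algorithm* is
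$$x_{t+1}=\mathcal P_X(x_t+\alpha_tg_t^x),\qquad \lambda_{t+1}=\mathcal P_\Lambda(\lambda_t-\alpha_tg_t^\lambda).\tag{1}$$
Here $\mathcal P$ is Euclidean projection and the steps $\alpha_t>0$ are deterministic. The vector $g_t=(g^x_t,g^\lambda_t)$ may be random. Its conditional mean given the past $\mathcal F_t$ consists of a supergradient of $L(\cdot,\lambda_t)$ at $x_t$ and a subgradient of $L(x_t,\cdot)$ at $\lambda_t$.

In the Lagrangian case, the *dual-driven algorithm* is
$$x_{t+1}\in\arg\max_{x\in X}L(x,\lambda_t),\qquad\lambda_{t+1}=[\lambda_t-\alpha_tF(x_t)]_+.\tag{2}$$
Whenever we discuss (2), we assume that the maximum is attained for each $\lambda\ge0$.

Concavity at the solution is measured by
$$\Delta(x)=\inf_{\lambda\in\Lambda}\Big\{L\big(\tfrac{x+x^*}2,\lambda\big)-\tfrac12L(x,\lambda)-\tfrac12L(x^*,\lambda)\Big\}\ge0 .$$
In the Lagrangian case the infimum is attained at $\lambda=0$, so $\Delta$ is the midpoint defect of $f_0$.

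Let $B\subseteq X$ contain $x^*$ and, almost surely, all primal iterates. The choice $B=X$ is always allowed. Put $d_B(\lambda)=\sup_{x\in B}L(x,\lambda)\ge L^*$, so that $d_X$ is the dual function. A *modulus on $B$* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that
$$\|x-x^*\|^2\le\omega(\Delta(x))\qquad(x\in B).\tag{3}$$

If $f_0$ is $m$-strongly concave, then $\omega(s)=8s/m$ is a modulus. If $\Delta(x)\ge c\|x-x^*\|^\kappa$ with $\kappa\ge2$, then $\omega(s)=(s/c)^{2/\kappa}$ is one.

More generally, *every strictly concave $f_0$ has, on every compact $B$, a modulus with $\omega(s)\to0$ as $s\to0$.* Indeed, $\Delta$ is continuous and positive away from $x^*$. Let $c_\eta$ be the maximum of $\|x-x^*\|^2/\Delta(x)$ over $\{x\in B:\|x-x^*\|^2\ge\eta\}$, or $0$ if this set is empty. Then $\omega(s)=s+\inf_{\eta>0}(\eta+c_\eta s)$ has the required properties.

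### 2.2 Main results

For a horizon $T\ge2$ and a constant $G>0$, define
$$\tau_t=\sum_{i=t}^T\alpha_i,\qquad \varepsilon_T=\frac{R^2}{\tau_1}+G^2\Big(\alpha_T+\sum_{t=1}^{T-1}\frac{\alpha_t^2}{\tau_{t+1}}\Big).\tag{4}$$

**Theorem 1.** *Let $\omega$ be a modulus on $B$, and suppose that $\alpha_T\le\tau_1/2$.*

*(a) If algorithm (1) satisfies $\mathsf E\|g_t\|^2\le G^2$ for $t\le T$, then there is a random vector $\bar\lambda\in\Lambda$ with*
$$\mathsf E\|x_T-x^*\|^2+\mathsf E\|\lambda_T-\bar\lambda\|^2\le C\,\omega(\varepsilon_T),\qquad \mathsf E\,d_B(\bar\lambda)-L^*\le210\,\varepsilon_T .$$
*The constant $C$ is absolute, and $C=2\cdot10^5$ suffices.*

*(b) If algorithm (2) satisfies $\|F(x_t)\|\le G$ for $t\le T+1$, then*
$$\|x_{T+1}-x^*\|^2\le2\,\omega(\varepsilon_T),\qquad d_X(\lambda_T)-L^*\le4\,\varepsilon_T.$$

**Proof:** See Appendices A.1 and A.2.

The condition on $\alpha_T$ holds for all nonincreasing steps. For any $\eta>0$, two useful schedules are
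$$\alpha_t=\frac{\eta(T-t+1)}{T^{3/2}}\quad\Longrightarrow\quad\varepsilon_T\le\frac{2R^2/\eta+4\eta G^2}{\sqrt T},\tag{5}$$
$$\alpha_t=\frac\eta{\sqrt t}\quad\Longrightarrow\quad\varepsilon_T\le\frac{R^2/\eta+\eta G^2(3+2\log T)}{\sqrt T}.$$
For the first, use $\tau_1\ge\eta\sqrt T/2$ and $\alpha_t^2/\tau_{t+1}\le4\eta T^{-3/2}$. For the second, use $\tau_{t+1}\ge\eta(T-t)/\sqrt T$ for $0\le t<T$.

Schedule (5) therefore gives mean squared error $O(T^{-1/2})$ under strong concavity and $O(T^{-1/\kappa})$ under concavity of degree $\kappa$. It does not need to know which case holds.

The second-moment hypothesis is often automatic. Nonexpansiveness of projections and the subgradient inequalities give, for every saddle point $z^\circ=(x^\circ,\lambda^\circ)$,
$$\mathsf E[\|z_{t+1}-z^\circ\|^2\mid\mathcal F_t]\le\|z_t-z^\circ\|^2-2\alpha_t\big(L(x^\circ,\lambda_t)-L(x_t,\lambda^\circ)\big)+\alpha_t^2\,\mathsf E[\|g_t\|^2\mid\mathcal F_t].\tag{6}$$
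The difference in parentheses is nonnegative. If $\mathsf E[\|g_t\|^2\mid\mathcal F_t]\le M_0+M_1\|z_t-z^*\|^2$, induction on (6) yields
$$\mathsf E\|g_t\|^2\le M_0+M_1\mathsf E\|z_t-z^*\|^2\le(M_0+M_1R^2)\exp\Big(M_1\sum_{i<t}\alpha_i^2\Big).\tag{7}$$
Schedule (5) has $\sum\alpha_i^2\le\eta^2$, so (7) supplies a $G$ independent of $T$.

The next theorem contains Theorem 1 of Chen et al. (2018).

**Theorem 2.** *In the Lagrangian case, let $f_0$ be strictly concave on $X$, and let $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The saddle set may be unbounded.*

*(a) With exact subgradients, both (1) and (2) converge to a saddle point whenever the subgradients they use are bounded. This boundedness holds automatically if $\sum\alpha_t^2\le c$, where $c>0$ depends only on the problem and on $z_1$.*

*(b) If $X$ is compact and the conditional variance of $g_t$ is uniformly bounded, then (1) converges almost surely to a saddle point.*

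**Proof:** See Appendix A.3.

The rate obtained from (5) cannot be improved, in the following sense.

**Theorem 3.** *Fix $T\ge2$.*

*(a) Let $\omega$ be any concave increasing bijection of $[0,\infty)$ with $\omega(1)=1$. There are two Lagrangian problems with $k=\ell=1$, modulus $\omega$ on $X$ and $\|z^*\|\le\sqrt2$, equipped with unbiased oracles satisfying $\mathsf E\|g\|^2\le34(1+\lambda^2)$, that have the following property. For any algorithm making $T$ oracle calls, its output $\hat x$ satisfies on one of the two problems*
$$\mathsf E|\hat x-x^*|^2\ge\omega(T^{-1/2})/700 .$$

*(b) Let $\kappa\ge2$. There is a Lagrangian problem with $k=\ell=1$, modulus $9s^{2/\kappa}$ and $\|z^*\|\le\sqrt2$ that has the following property. With exact gradients, $z_1=0$ and any steps satisfying $\sum_{t\le T}\alpha_t^2\le1$, both (1) and (2) have $|x_t-x^*|^2\ge T^{-1/\kappa}/64$ for all $t\le T+1$.*

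**Proof:** See Appendix A.4.

By (5) and (7), algorithm (1) started at $0$ attains the bound in (a) up to an absolute constant. Part (a) also shows that the $O(1/T)$ rates available with exact constraint values are impossible when these values are noisy.

### 2.3 Intuition of the proof

Take an earlier multiplier $\lambda$ and a later primal iterate $x$. We compare the dual player with $\lambda$ on the time interval that starts at $\lambda$. The comparator is then the starting point, so no dual distance enters the regret bound. We compare the primal player with $x$ on an interval that ends at $x$, which costs only a primal distance.

After integration over all such pairs of times, the mixed values $L(x,\lambda)$ cancel. Repeating the comparison with $(x+x^*)/2$ in place of $x$ produces $\Delta(x)$. On intervals longer than a fixed multiple of $\omega(\varepsilon_T)/\varepsilon_T$, this gain absorbs the primal distances. No curvature in $\lambda$ is needed.

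## 3 Training GAN with Last-Iterate Guarantees

Let the sample space carry a finite measure $\nu$, and let $p_d$ be the data density. Write $q_t$ for the generated density at step $t$, with $q_1\ge0$ integrable. Taking $\nu$ to be the sum of the data and initial distributions shows that their supports may be disjoint. As in Chen et al. (2018), the discriminator is clipped to $[\gamma,1-\gamma]$ with $0<\gamma<1/2$, and $q_t$ is not renormalized.

At each sample point the Lagrangian is $p_d\log D+q\log(2(1-D))$, and (1) reads
$$D_{t+1}=\mathcal P_{[\gamma,1-\gamma]}\Big(D_t+\alpha_t\Big(\frac{\hat p_t}{D_t}-\frac{q_t}{1-D_t}\Big)\Big),\qquad q_{t+1}=\big[q_t-\alpha_t\log(2(1-D_t))\big]_+ .$$
In *exact training*, $\hat p_t=p_d$. In *minibatch training*, the space is finite, $\nu$ is counting measure, and $\hat p_t$ is the empirical distribution of a fresh batch of any positive size.

**Theorem 4.** *(a) Let $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Exact training gives $q_t\to p_d$ in $L^1(\nu)$, and minibatch training gives $q_t\to p_d$ almost surely. The density $p_d$ may have zeros.*

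*(b) In minibatch training, suppose that $p_{\min}=\min p_d>0$, that $D_1\equiv1/2$, and that $q_1$ is a probability vector. Then schedule (5) with $\eta=\gamma$ gives*
$$\mathsf E\|D_T-\tfrac12\|_2+\mathsf E\|q_T-p_d\|_2\le C_\gamma\,p_{\min}^{-1/2}\,T^{-1/4},$$
*where $C_\gamma$ depends only on $\gamma$.*

**Proof:** Extend the logarithms by tangent lines outside $[\gamma,1-\gamma]$, so that they are finite and concave on $\mathbb R$.

(a) Fix a sample point and write $p$ for the value of $p_d$ there. The point $z^\circ=(1/2,p)$ is a saddle point of the scalar problem. In exact training,
$$\|g_t\|^2\le(8p^2+2\|z_t-z^\circ\|^2)/\gamma^2 .$$
By (7), $q_t\le C'(1+p+q_1)$, where $C'$ depends only on $\gamma$ and $\sum\alpha_t^2$.

If $p>0$, the objective is strictly concave and $z^\circ$ is the only saddle point. Theorem 2(b) gives $q_t\to p$ for both kinds of training.

If $p=0$, the two kinds of training coincide at this point, $g_t$ is bounded, and $(\gamma,0)$ is also a saddle point. Inequality (6) at $(\gamma,0)$ shows that $(D_t-\gamma)^2+q_t^2$ converges and that $\sum\alpha_tq_t<\infty$. Since $D_t$ is nonincreasing, $q_t$ converges, and its limit must be $0$.

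This proves the minibatch claim. The $L^1$ claim follows by dominated convergence.

(b) Now treat $D$ and $q$ as vectors, and write $p=p_d$. We have $R^2\le2$ and $\|g_t\|^2\le(8+2\|z_t-z^*\|^2)/\gamma^2$. By (7) we may take $G^2=12e^2/\gamma^2$, so $\varepsilon_T=O(\gamma^{-1}T^{-1/2})$. The objective is $p_{\min}$-strongly concave. Theorem 1 therefore bounds $\mathsf E\|D_T-\frac12\|^2+\mathsf E\|q_T-\bar q\|^2$ by $8C\varepsilon_T/p_{\min}$, for some $\bar q$ with $\mathsf E\,d_X(\bar q)-L^*\le210\varepsilon_T$.

Put $c=\min(1/2,1-2\gamma)$, $v_i=(p_i-\bar q_i)/(p_i+\bar q_i)$ and $w=\|\bar q-p\|_2$. Test the dual function at $D_i=(1+cv_i)/2$, and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives
$$d_X(\bar q)-L^*\ge(c-c^2)\sum_i\frac{(p_i-\bar q_i)^2}{p_i+\bar q_i}\ge\frac c2\cdot\frac{w^2}{2+w}.$$
The last function is convex in $w$. By Jensen's inequality, $\mathsf Ew=O(\sqrt{\varepsilon_T/c}+\varepsilon_T/c)$. The triangle inequality completes the proof. $\square$

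## 4 Other GAN Objectives

On a finite space with $p_{\min}>0$, Chen et al. (2018) also consider Lagrangians of the form $\sum_i\big(p_{d,i}f_0(D_i)+q_if_1(D_i)\big)$, with concave scalar functions $f_0,f_1$. Clip $D_i$ to a compact interval on which both are smooth and $f_0''\le-m<0$. Suppose that an interior point $D^\circ$ satisfies $f_1(D^\circ)=0$ and $f_0'(D^\circ)=-f_1'(D^\circ)\ne0$.

Then $(D^\circ,p_d)$ is the unique saddle point, and $\omega(s)=8s/(mp_{\min})$ is a modulus. By Theorem 2(b), minibatch training converges almost surely. By Theorem 1 and (7), schedule (5) gives $\mathsf E\|D_T-D^\circ\|^2=O(T^{-1/2})$.

This covers the Kullback–Leibler, Jensen–Shannon, approximate WGAN and "other metric" rows of their Table 1. It does not cover the rows with affine $f_0$.

## 5 Conclusion

Strict concavity in the primal variable alone gives the last iterate of the primal-dual subgradient method the minimax rate under noise. One step-size schedule attains this rate for every modulus. The bounds hold in expectation, and we have not optimized their constants. The GAN results concern training in function space and make no claim about nonconvex network parameterizations.

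## Appendix

### A.1 Proof of Theorem 1(a)

Translate so that $x^*=0$ and $L^*=0$. Write $\tau=\tau_1$, $\varepsilon=\varepsilon_T$ and $\mu=\varepsilon/\omega(\varepsilon)$.

Since $\omega$ is concave, nondecreasing and nonnegative, $\omega(s)\le\omega(\varepsilon)(1+s/\varepsilon)$. Thus (3) gives $\Delta(x)\ge\mu\|x\|^2-\varepsilon$ on $B$. As $L(0,\lambda)\ge0$, we obtain
$$L(x/2,\lambda)\ge\tfrac12L(x,\lambda)+\mu\|x\|^2-\varepsilon\qquad(x\in B,\ \lambda\in\Lambda).\tag{8}$$
By (6) and (4),
$$\mathsf E\|z_t-z^*\|^2\le R^2+G^2\sum_{i\le T}\alpha_i^2\le\tau\varepsilon\qquad(t\le T).\tag{9}$$

If $132/\mu>\tau/2$, then $\tau\varepsilon<264\,\omega(\varepsilon)$, and (9) proves the theorem with $\bar\lambda=\lambda^*$. We may therefore assume that
$$h:=\max(132/\mu,\ \alpha_T)\le\tau/2 .$$

**Step 1: a backward clock.** Put $\tau_{T+1}=0$. For $s\in(0,\tau]$, let $t(s)$ be the index $t$ with $\tau_{t+1}<s\le\tau_t$. Set
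$$x(s)=x_{t(s)},\qquad\lambda(s)=\lambda_{t(s)},\qquad\varphi(s)=L(x(s),\lambda(s)).$$
Small values of $s$ correspond to late iterations. In particular, $(x(s),\lambda(s))=z_T$ for $s\le\alpha_T$.

Let $\bar g_t=\mathsf E[g_t\mid\mathcal F_t]$. The subgradient and saddle inequalities give
$$\langle\bar g^x_t,x_t\rangle\le L(x_t,\lambda_t)\le\langle\bar g_t^\lambda,\lambda_t-\lambda^*\rangle,$$
so $\varphi(s)$ is integrable.

For $S>0$ define $n(S)=G^2\sum_{t\le T:\ \tau_{t+1}<S}\alpha_t^2$. Termwise integration gives the first bound below. The second follows because $n$ is nondecreasing.
$$\int_{\alpha_T}^\infty\frac{n(S)}{S^2}\,dS=G^2\Big(\alpha_T+\sum_{t<T}\frac{\alpha_t^2}{\tau_{t+1}}\Big)\le\varepsilon,\qquad \frac{n(S)}S\le\varepsilon\quad(S\ge\alpha_T).\tag{10}$$

**Step 2: regret on an interval.** The next bounds hold for all comparators simultaneously. A comparator may therefore depend on the whole trajectory.

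**Claim 1.** *For $0\le s<S\le\tau$ there are integrable random variables $N(s,S)$ and $N'(s,S)$, each with mean at most $4n(S)$, such that for all $u\in X$ and $v\in\Lambda$,*
$$\int_s^S\big[L(u,\lambda(\sigma))-\varphi(\sigma)\big]d\sigma+\tfrac14\mathbf 1_{s=0}\|x_T-u\|^2\le\|x(S)-u\|^2+N(s,S),\tag{11}$$
$$\int_s^S\big[\varphi(\sigma)-L(x(\sigma),v)\big]d\sigma+\tfrac14\mathbf 1_{s=0}\|\lambda_T-v\|^2\le\|\lambda(S)-v\|^2+N'(s,S).\tag{12}$$

**Proof:** We prove (11). Exchanging the players and replacing $L$ by $-L$ gives (12).

Let $j=t(S)$, $\delta_t=\|x_t-u\|$ and $Q=\sum_{t=j}^T\alpha_t^2\|g_t^x\|^2$. Let $V$ be the piecewise linear function with $V(\tau_t)=\delta_t^2$ for $1\le t\le T+1$. Nonexpansiveness gives, for $\sigma\in(\tau_{t+1},\tau_t)$,
$$\langle g_t^x,u-x_t\rangle\le\tfrac12V'(\sigma)+\tfrac12\alpha_t\|g^x_t\|^2 .$$
Since $|\delta_{t+1}-\delta_t|\le\alpha_t\|g_t^x\|$, we have
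$$V(S)\le\max(\delta_j^2,\delta_{j+1}^2)\le\tfrac32\delta_j^2+3Q,\qquad V(0)\ge\tfrac12\delta_T^2-Q.$$
Integrating, and using $V\ge0$ when $s>0$, we get
$$\int_s^S\langle g^x_{t(\sigma)},u-x(\sigma)\rangle\,d\sigma+\tfrac14\mathbf 1_{s=0}\delta_T^2\le\tfrac34\delta_j^2+\tfrac52Q .$$

Put $\xi_t=\bar g_t^x-g_t^x$, and define
$$\Xi=\int_s^S\xi_{t(\sigma)}\,d\sigma,\qquad U=\int_s^S\langle\xi_{t(\sigma)},x_j-x(\sigma)\rangle\,d\sigma.$$
Both are sums of martingale differences over $t\ge j$, with deterministic weights in $[0,\alpha_t]$. Hence $\mathsf E\|\Xi\|^2\le n(S)$ and $\mathsf EU=0$. Moreover,
$$\int_s^S\langle\xi_{t(\sigma)},u-x(\sigma)\rangle\,d\sigma=\langle\Xi,u-x_j\rangle+U\le\tfrac14\delta_j^2+\|\Xi\|^2+U.$$

Add the two integral bounds and use $L(u,\lambda_t)-L(x_t,\lambda_t)\le\langle\bar g^x_t,u-x_t\rangle$. This proves (11) with $N=\frac52Q+\|\Xi\|^2+U$. This variable does not depend on $u$, and its mean is at most $\frac72n(S)$. $\square$

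The variables $N$ and $N'$ are jointly measurable, and one integrable variable dominates them for all $s,S$. Fubini's theorem therefore applies below.

**Step 3: two inequalities on a triangle.** Define the deterministic functions
$$a(S)=\mathsf E\|x(S)\|^2,\qquad A(S)=\int_0^Sa(s)\,ds,\qquad Y(S)=\int_0^S\mathsf E\|\lambda(\sigma)-\lambda_T\|^2d\sigma,$$
$$\Phi(S)=\int_0^S\mathsf E\varphi(s)\,ds,\qquad\Psi(S)=\int_0^S\Phi(\sigma)\,d\sigma,$$
$$K(S)=2Sa(S)+2A(S)+8Sn(S),\qquad W(S)=S\Phi(S)-2\Psi(S)+K(S).$$
Let $\iint$ denote integration over $\{0<s<\sigma<S\}$. Then
$$\mathsf E\iint\varphi(s)=\Psi(S),\qquad\mathsf E\iint\varphi(\sigma)=S\Phi(S)-\Psi(S).$$

Apply (12) on $(0,\sigma]$ with $v=\lambda(\sigma)$, and integrate over $\sigma$:
$$\iint\varphi(s)-\iint L(x(s),\lambda(\sigma))+\frac14\int_0^S\|\lambda_T-\lambda(\sigma)\|^2d\sigma\le\int_0^SN'(0,\sigma)\,d\sigma.\tag{13}$$
For $\theta\in\{1,\frac12\}$, apply (11) on $(s,S]$ with $u=\theta x(s)\in X$, and integrate over $s$:
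$$\iint L(\theta x(s),\lambda(\sigma))-\iint\varphi(\sigma)\le\int_0^S\big(2\|x(S)\|^2+2\|x(s)\|^2+N(s,S)\big)ds.\tag{14}$$

Add (13) to (14) with $\theta=1$. The mixed terms cancel on every sample path, and taking expectations gives
$$W(S)\ge\tfrac14Y(S)\ge0.\tag{15}$$

Next add one half of (13) to (14) with $\theta=\frac12$, and apply (8) to the mixed terms. Taking expectations gives
$$\mu\int_0^S(S-s)a(s)\,ds\le\frac{\varepsilon S^2}2+S\Phi(S)-\frac32\Psi(S)+K(S)=\frac{\varepsilon S^2}2+W(S)+\frac{\Psi(S)}2.\tag{16}$$

**Step 4: from long intervals to short ones.** Let
$$b(S)=\frac{\Psi(S)}{S^2},\qquad J=\int_0^\tau\frac{a(s)}{\max(s,h)^2}\,ds<\infty.$$
Note that $A(h)/h^2\le J$. Exchanging the order of integration gives $\int_h^\tau A(S)S^{-3}dS\le J/2$. Together with (10), this yields
$$\int_h^\tau\frac{K(S)}{S^3}\,dS\le3J+8\varepsilon.$$

Use (12) with $s=0$ and $v=\lambda^*$. Since $L(\cdot,\lambda^*)\le0$, (9) and (10) give $\Phi(S)\le5\tau\varepsilon$ for all $S\le\tau$. Hence $b(\tau)\le5\varepsilon$.

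By definition, $b'(S)=(W(S)-K(S))/S^3$. Integrating from $S$ to $\tau$ gives
$$b(S)+\int_S^\tau\frac{W(\sigma)}{\sigma^3}\,d\sigma\le13\varepsilon+3J\qquad(h\le S\le\tau).\tag{17}$$

Use (11) with $s=0$ and $u=0$. Since $L(0,\cdot)\ge0$, we get $\frac14\mathsf E\|x_T\|^2\le\Phi(S)+a(S)+4n(S)$. Integrating over $S\in(0,h)$ and dividing by $h^2$ gives
$$\frac{\mathsf E\|x_T\|^2}{4h}\le b(h)+J+4\varepsilon.$$
Combining this with (17) at $S=h$, we obtain
$$\frac{\mathsf E\|x_T\|^2}{4h}+\int_h^\tau\frac{W(S)}{S^3}\,dS\le17\varepsilon+4J.\tag{18}$$

**Step 5: bounding $J$.** Divide (16) by $S^4$ and integrate over $[h,\tau]$. By (15), (17) and (18), the right side is at most
$$\frac{\varepsilon}{2h}+\frac{17\varepsilon+4J}h+\frac{13\varepsilon+3J}{2h}=\frac{24\varepsilon+\frac{11}2J}{h}.$$

For the left side, let $s\le\tau/2$ and $\hat s=\max(s,h)\le\tau/2$. The coefficient of $\mu a(s)$ is
$$\int_{\hat s}^\tau\frac{S-s}{S^4}\,dS\ge\int_{\hat s}^{2\hat s}\frac{S-\hat s}{S^4}\,dS=\frac1{12\hat s^2}.$$
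Writing $J_0=\int_0^{\tau/2}a(s)\max(s,h)^{-2}ds$, we conclude that
$$\mu hJ_0\le288\varepsilon+66J.$$

By (9), $J-J_0\le\tau\varepsilon\int_{\tau/2}^\tau s^{-2}ds=\varepsilon$. Since $\mu h\ge132$, it follows that $J\le\varepsilon+\frac{288}{132}\varepsilon+\frac12J$. Therefore
$$J\le7\varepsilon,\qquad \frac{A(h)}h\le hJ_0\le\frac{750\varepsilon}\mu=750\,\omega(\varepsilon).\tag{19}$$
In particular, the right side of (18) is at most $45\varepsilon$, and $b(h)\le34\varepsilon$.

**Step 6: the last iterate.** Define the convex combination
$$\bar\lambda=\frac2{h^2}\int_0^h(h-\sigma)\lambda(\sigma)\,d\sigma\in\Lambda.$$

If $h=\alpha_T$, then $\bar\lambda=\lambda_T$, and $\mathsf E\|x_T\|^2=A(h)/h\le750\,\omega(\varepsilon)$ by (19).

Otherwise $h\varepsilon=132\,\omega(\varepsilon)$, and (18) gives $\mathsf E\|x_T\|^2\le180h\varepsilon$. Since $Y$ is nondecreasing, (15) and (18) give
$$\frac{3Y(h)}{32h^2}\le\int_h^{2h}\frac{W(S)}{S^3}\,dS\le45\varepsilon.$$
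By Jensen's inequality, $\mathsf E\|\lambda_T-\bar\lambda\|^2\le2Y(h)/h\le960h\varepsilon$. The two errors sum to at most $1140\cdot132\,\omega(\varepsilon)<2\cdot10^5\,\omega(\varepsilon)$.

It remains to bound $d_B(\bar\lambda)$, in both cases. Take $s=0$ in (11), integrate over $S\in(0,h)$, and multiply by $2/h^2$. Convexity in $\lambda$ gives, for all $u\in X$,
$$L(u,\bar\lambda)\le Z+\frac{4\|u\|^2}h,\qquad Z=\frac2{h^2}\int_0^h\Big(\int_0^S\varphi(\sigma)\,d\sigma+2\|x(S)\|^2+N(0,S)\Big)dS.$$
Here $\mathsf EZ\le2b(h)+4J+8\varepsilon\le104\varepsilon$.

For $x\in B$, take $u=x/2$ and apply (8). Since $1/h\le\mu$,
$$L(x,\bar\lambda)\le2Z+\frac{2\|x\|^2}h-2\mu\|x\|^2+2\varepsilon\le2Z+2\varepsilon.$$
The right side does not depend on $x$. Hence $\mathsf E\,d_B(\bar\lambda)\le210\varepsilon$. $\square$

### A.2 Proof of Theorem 1(b)

This part follows Shamir and Zhang (2013), with an adjustment for the one-step delay in (2). Write $d=d_X$, $e_t=d(\lambda_t)-L^*$ and $n_s=G^2\sum_{t=s}^T\alpha_t^2$.

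The vector $F(x_{t+1})$ is a subgradient of $d$ at $\lambda_t$. For $2\le t\le T$ and $v\ge0$, it follows that
$$d(\lambda_t)-d(v)\le\langle F(x_{t+1}),\lambda_t-\lambda_{t-1}\rangle+\langle F(x_t),\lambda_{t-1}-v\rangle\le\langle F(x_t),\lambda_t-v\rangle+2G^2\alpha_{t-1}.$$
Nonexpansiveness then gives
$$2\alpha_t\big(d(\lambda_t)-d(v)\big)\le\|\lambda_t-v\|^2-\|\lambda_{t+1}-v\|^2+G^2(3\alpha_t^2+2\alpha_{t-1}^2).\tag{20}$$

Let $\bar e_s=\tau_s^{-1}\sum_{t=s}^T\alpha_te_t$. Sum (20) with $v=\lambda^*$, and use $e_1\le GR$ and $\|\lambda_2-\lambda^*\|\le R+\alpha_1G$. This gives $2\tau_1\bar e_1\le3R^2+8n_1$.

Next sum (20) over $t>s$ with $v=\lambda_s$, and use $\|\lambda_{s+1}-\lambda_s\|\le\alpha_sG$. This gives $2\tau_s(\bar e_s-e_s)\le5n_s$. Consequently,
$$\bar e_{s+1}-\bar e_s=\frac{\alpha_s}{\tau_{s+1}}(\bar e_s-e_s)\le\frac52n_s\Big(\frac1{\tau_{s+1}}-\frac1{\tau_s}\Big).$$
Summing over $s<T$, and using $n_1/\tau_1\le\varepsilon_T$, we get
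$$e_T=\bar e_T\le\frac{3R^2+8n_1}{2\tau_1}+\frac52\Big(\varepsilon_T-\frac{R^2+n_1}{\tau_1}\Big)\le4\varepsilon_T.$$

Finally, $x_{T+1}$ maximizes $L(\cdot,\lambda_T)$, so $2\Delta(x_{T+1})\le d(\lambda_T)-L(x^*,\lambda_T)\le e_T$. By (3), $\|x_{T+1}-x^*\|^2\le\omega(2\varepsilon_T)\le2\omega(\varepsilon_T)$. $\square$

### A.3 Proof of Theorem 2

The iterate $z_T$ does not depend on $\alpha_T$. When applying Theorem 1 at horizon $T$, we may therefore replace $\alpha_T$ by any $\eta>0$. For fixed $\eta$, the condition $\eta\le\tau_1/2$ holds for large $T$. Each term $\alpha_t^2/\tau_{t+1}$ is then at most $\alpha_t^2/\eta$ and tends to $0$ as $T\to\infty$. By dominated convergence, $\varepsilon_T\to G^2\eta$. Letting $\eta$ decrease slowly enough with $T$, we may assume that $\varepsilon_T\to0$.

**Algorithm (1).** For the last assertion of (a), let $M>0$ bound all subgradients at points of $X\times\Lambda$ within distance $R+1$ of $z^*$. If $M^2\sum\alpha_t^2\le1$, induction on (6) gives $\|z_t-z^*\|^2\le R^2+1$ for all $t$. The subgradients are then bounded by $M$.

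Now consider any exact run with bounded subgradients. It is bounded by (6). Let $B$ be the intersection of $X$ with a closed ball of positive radius about $x^*$ that contains all $x_t$.

In case (b), take $B=X$. Subgradients on the compact set $X$ have norm $O(1+\|\lambda\|)$, so (7) gives $\sup_t\mathsf E\|g_t\|^2<\infty$.

In both cases $B$ is compact, so it has a modulus with $\omega(0+)=0$. Theorem 1 provides vectors $\bar\lambda_T$ such that
$$\mathsf E\big[\|x_T-x^*\|^2+\|\lambda_T-\bar\lambda_T\|^2+(d_B(\bar\lambda_T)-L^*)\big]\to0.$$
The three terms are nonnegative, so they tend to $0$ almost surely along a subsequence.

We use the following result of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathsf E[U_{t+1}\mid\mathcal F_t]\le U_t+\beta_t$ and $\sum\beta_t<\infty$ almost surely, then $U_t$ converges almost surely to a finite limit. Apply it to (6) for a countable dense set of saddle points. It follows that, almost surely, $\|z_t-z^\circ\|$ converges for every saddle point $z^\circ$.

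Thus $z_t$ is almost surely bounded. Along the subsequence above it has a cluster point $(x^*,\lambda^\infty)$ satisfying
$$L(x,\lambda^\infty)\le L^*\le L(x^*,\lambda^\infty)\qquad(x\in B).$$
Since $B$ is a neighborhood of $x^*$ in $X$, concavity extends this inequality to all $x\in X$. So $(x^*,\lambda^\infty)$ is a saddle point. The distance from $z_t$ to this point converges, and a subsequence of these distances tends to $0$. Hence the whole sequence converges.

**Algorithm (2).** By strict concavity, the maximizer $x(\lambda)$ is unique. It is also continuous in $\lambda$. Indeed, for $\delta>0$, the value of $L(\cdot,\lambda)$ at $x(\lambda)$ strictly exceeds its values on the compact set $\{x\in X:\|x-x(\lambda)\|=\delta\}$. The same comparison holds for $L(\cdot,\lambda')$ when $\lambda'$ is near $\lambda$. Concavity then forces $\|x(\lambda')-x(\lambda)\|<\delta$.

Let $M>0$ bound $\|F(x_1)\|$, and also $\|F(x(\lambda))\|$ for all $\lambda\ge0$ with $\|\lambda-\lambda^*\|\le R+2$. If $5M^2\sum\alpha_t^2\le1$, then $\|\lambda_2-\lambda^*\|\le R+1$. Induction on (20) gives $\|\lambda_t-\lambda^*\|^2\le(R+1)^2+1$ for all $t$, so $\|F(x_t)\|\le M$.

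For any run with bounded $F(x_t)$, (20) shows that $\|\lambda_t-v\|$ converges for each minimizer $v$ of $d$. Theorem 1(b) gives $d(\lambda_t)\to L^*$. Since $d$ is lower semicontinuous, a cluster point $\lambda^\infty$ minimizes $d$. Therefore $\lambda_t\to\lambda^\infty$ and $x_{t+1}\to x(\lambda^\infty)=x^*$. $\square$

### A.4 Proof of Theorem 3

(a) We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Let
$$\chi=\omega^{-1},\qquad\psi(x)=\chi(4x^2),\qquad\delta=T^{-1/2},\qquad r=\frac{\sqrt{\omega(\delta)}}8,\qquad\beta=\frac\delta{2r}.$$
Since $\delta\le\omega(\delta)\le1$, we have $r\le1/8$ and $\beta\le4$. The function $\psi$ is convex, with $\psi(0)=\psi'(0)=0$ and $\psi(4r)=\delta$. Its right derivative $\psi'$ therefore lies in $[0,\beta]$ on $[0,2r]$.

For $\theta\in\{0,1\}$, take
$$X=[0,2r],\qquad f_0=-\psi,\qquad f_1(x)=\beta(x-\theta r).$$
The point $(\theta r,\ \theta\psi'(r)/\beta)$ is a saddle point of norm at most $\sqrt2$.

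The function $\chi$ is convex with $\chi(0)=0$, so it is superadditive. Hence
$$\frac{\psi(x)+\psi(y)}2\ge\chi\big((x+y)^2+(x-y)^2\big)\ge\psi\Big(\frac{x+y}2\Big)+\chi\big((x-y)^2\big).$$
This shows that $f_0$ is strictly concave and that $\omega$ is a modulus.

At $(x,\lambda)$, the oracle returns $g^x=\beta\lambda-\psi'(x)$ and $g^\lambda=f_1(x)+\zeta$, where $\zeta$ is a fresh standard Gaussian. Its second moment is at most $16(1+\lambda)^2+2\le34(1+\lambda^2)$.

Only the mean of $g^\lambda$ depends on $\theta$, and it changes by $\beta r=\delta/2$. The Kullback–Leibler divergence between the two laws of the transcript is therefore $T\delta^2/8=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. For one value of $\theta$, the event $|\hat x-\theta r|\ge r/2$ then has probability at least $3/8$. For that value,
$$\mathsf E|\hat x-x^*|^2\ge\frac{3r^2}{32}\ge\frac{\omega(\delta)}{700}.$$

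(b) Define $r$ by $r^\kappa=4^{1-\kappa}T^{-1/2}$, and take
$$X=[0,1],\qquad f_0(x)=-\frac{|x|^\kappa}\kappa,\qquad f_1(x)=r^{\kappa-1}(x-r).$$
The saddle point is $(r,1)$. The midpoint inequality from (a), with $\chi(s)=s^{\kappa/2}$, gives $\Delta(x)\ge|x-r|^\kappa/(\kappa2^\kappa)$. Since $4\kappa^{2/\kappa}\le9$, the function $9s^{2/\kappa}$ is a modulus.

Each dual step increases $\lambda$ by at most $\alpha_tr^\kappa$, and $\sum_{t\le T}\alpha_t\le\sqrt T$. Hence $\lambda_tr^{\kappa-1}\le(r/4)^{\kappa-1}$ for $t\le T$.

For algorithm (2), this gives $x_{t+1}\le r/4$. For algorithm (1), the primal iterate does not increase when $x_t\ge r/4$. When $x_t<r/4$, it increases by at most $\alpha_t(r/4)^{\kappa-1}\le r/4$.

For both algorithms, then, $x_t\le r/2$ for $t\le T+1$, and
$$|x_t-x^*|^2\ge\frac{r^2}4\ge\frac{T^{-1/\kappa}}{64}.\qquad\square$$
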